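# Local SGD Without the Consensus Error: A Short Proof of Linear Speed-up

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiridonoff, Olshevsky and Paschalidis (2021) proved that Local SGD with $N$ workers attains error $\mathcal O(1/(NT))$ after $T$ steps on a smooth, strongly convex function, with a number of communication rounds that does not depend on $T$. We prove their theorem with one descent lemma and one induction. The proof never estimates the distance between workers. It applies the same lemma to the whole group and to a single worker, and the two resulting inequalities form a closed system. We keep the original noise model and the last iterate, weaken the condition on the step-size, and improve a constant. The argument also covers equally spaced communication. Finally, we give a short proof of their second theorem, on one-shot averaging, that needs no concentration bound for SGD.

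## 1 Introduction

Stochastic gradient descent (SGD) minimizes a function $f$ through the steps

$$x^{t+1}=x^t-\eta_t\hat g^t,$$

with step-sizes $\eta_t$ and unbiased estimates $\hat g^t$ of $\nabla f(x^t)$. If $N$ workers pool their estimates, the variance is divided by $N$, but every step costs a round of communication. In *Local SGD* the workers run separately and average their iterates only $R$ times in $T$ steps. The method has *linear speed-up* if its error is still $\mathcal O(1/(NT))$.

For smooth, strongly convex $f$ with a fixed condition number, Stich (2019) obtained linear speed-up with $R$ of order $\sqrt{NT}$. Haddadpour et al. (2019) reduced this to $(NT)^{1/3}$. Stich and Karimireddy (2019) and Khaled et al. (2020) reduced it to $N\,\mathrm{polylog}(T)$.

Spiridonoff, Olshevsky and Paschalidis (2021), cited below as [SOP], showed that $R$ of order $N$ is enough when the communication intervals grow linearly. This is their main theorem. They also showed that a single round, called one-shot averaging, is asymptotically enough when $f$ is twice differentiable near its minimizer.

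The proof of their main theorem is built on the *consensus error*, the mean squared distance of the workers from their average. It uses six lemmas. A recursion for the consensus error is derived and unrolled, which produces sums of past gradient norms. These are cancelled, round by round, against terms saved from a descent inequality. A last sum is then estimated for the particular schedule.

We ask whether these steps can be avoided. They can, if disagreement is measured by the gap in Jensen's inequality,

$$\frac1N\sum_{i=1}^N f(x_i)-f\Big(\frac1N\sum_{i=1}^N x_i\Big).$$

The second term is the quantity we want to bound. The first is a mean of values of ordinary SGD runs, and it is reset to the second at every communication. So the gap needs no lemma of its own.

Our contributions are as follows.

1. We prove the main theorem of [SOP] from one lemma and one induction (Appendix A.3). The only outside facts are the textbook inequalities (2) and (3) below.
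2. The same proof gives more. The step-sizes need not depend on $T$, and the schedule enters only through its longest interval. Table 1 compares the bounds.
3. We prove the one-shot averaging theorem of [SOP], with the same constant. A second-moment recursion replaces the high-probability bound for SGD and the integration of its tail.

**Table 1: Comparison of bounds.** Each bound has the form (5), with $C$ in place of $54$. Here $\kappa$ is the condition number, $c$ is the constant in Assumption 5, and the step-size is $3/(\mu(t+\beta))$.

| Reference | Intervals | Order of a sufficient $\beta$ | $C$ |
|---|---|---|---|
| [SOP, Theorem 1] | growing | $\kappa+c\kappa^2\ln(3+T/(\kappa R^2))$ | $144$ |
| [SOP, Corollary 2] | equal | $\kappa+c\kappa^2\ln(3+T/\kappa)$ | $18\ln(1+T/(\beta-1))$ |
| This paper, Theorem 1 | growing | $\kappa+c\kappa$ | $54$ |
| This paper, Corollary 2 | equal | $\kappa+c\kappa$ | $27/2$ |

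Section 2 gives the setting, Section 3 states the results, and Section 4 concludes. Complete proofs are in Appendices A and B.

### 1.1 Related work

The closest work is [SOP] and its earlier version (Spiridonoff et al., 2020). Qin et al. (2020, 2022) extend growing intervals to networks and to heterogeneous data. The consensus error remains the standard tool, and it underlies the recent linear speed-up bound of Patel et al. (2026).

Several of our ingredients are known. Following the average iterate between communications is the perturbed iterate method (Mania et al., 2017; Stich, 2019). The first half of our Lemma 1, which completes a square in the descent inequality, is as in Haddadpour et al. (2019) and [SOP, Lemma 1]. Co-coercivity of the gradient is used by Woodworth et al. (2020) and [SOP] within their bounds on the consensus error. Devolder et al. (2014) treat a gradient taken at a displaced point as an inexact gradient, with an error measured in function value.

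Woodworth et al. (2020) also compare Local SGD with SGD on one machine, which gives a separate bound without speed-up. The mean of the workers' function values appears in the "decentralized potential" of Yuan and Ma (2020), whose analysis goes on to bound distances between workers. To our knowledge, the new step here is to couple the two function values directly, in (8) and (9), so that no distance estimate is needed.

For one-shot averaging we follow [SOP] in linearizing the gradient at the minimizer, a classical device (Polyak and Juditsky, 1992). Fourth moments have been used to control the remainder under stronger smoothness assumptions (Bach and Moulines, 2011; Dieuleveut and Patel, 2019; Godichon-Baggioni and Saadane, 2020). Lemma 2 is due to Chung (1954).

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a random scalar or vector $X$, let $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

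## 2 Problem formulation

All $N$ workers start at $x^0\in\mathbb R^d$ and minimize the same function $f$, with minimum value $f^*$. At time $t$, worker $i$ observes $\hat g_i^t=\nabla f(x_i^t)+w_i^t$. Given a set $\mathcal I\subseteq[T]$ of communication times, Local SGD is

$$x_i^{t+1}=\begin{cases}x_i^t-\eta_t\hat g_i^t,& t+1\notin\mathcal I,\\[2pt] \frac1N\sum_{j=1}^N\big(x_j^t-\eta_t\hat g_j^t\big),& t+1\in\mathcal I.\end{cases}$$

In both cases the average $\bar x^t=\frac1N\sum_i x_i^t$ satisfies

$$\bar x^{t+1}=\bar x^t-\frac{\eta_t}N\sum_{i=1}^N\hat g_i^t.\tag{1}$$

Let $\mathcal F^t$ be the history before the gradients at time $t$ are drawn. Conditionally on $\mathcal F^t$, the noises $w_1^t,\dots,w_N^t$ are independent and have mean zero. The following assumptions are those of [SOP], with the same numbering. Each theorem uses only some of them.

**Assumption 1 (smoothness).** $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.

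**Assumption 2 (strong convexity).** For some $\mu>0$ and all $x,y$, we have $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2$.

**Assumption 3 (Polyak–Łojasiewicz condition).** $f$ has a unique minimizer $x^*$, and for some $\mu>0$ and all $x$,

$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*).\tag{2}$$

**Assumption 4 (twice differentiability at the optimum).** $f$ is $C^2$ in a neighborhood of $x^*$.

**Assumption 5 (uniform with strong-growth noise).** There are $c,\sigma\ge0$ with $\mathbb E[\|w_i^t\|^2\mid\mathcal F^t]\le c\|\nabla f(x_i^t)\|^2+\sigma^2$.

**Assumption 6 (sub-Gaussian noise).** Every coordinate $W$ of $w_i^t$ satisfies $\mathbb E[e^{\lambda W}\mid\mathcal F^t]\le e^{\lambda^2\sigma^2/(2d)}$ for all real $\lambda$.

Put $\kappa=L/\mu\ge1$. Minimizing over $y$ in Assumption 2 gives (2). Every convex $L$-smooth function satisfies, for all $x,y$,

$$\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2,\tag{3}$$

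and the upper bound holds without convexity (Nesterov, 2004, Theorem 2.1.5 and Lemma 1.2.3).

## 3 Convergence results

### 3.1 Local SGD

**Theorem 1.** Let Assumptions 1, 2 and 5 hold. Let $R$ be an integer with $1\le R\le\sqrt{2T}$, and put $a=\lceil2T/R^2\rceil$. Take $\mathcal I=\{\tau_1,\dots,\tau_R\}$, where $\tau_0=0$ and $\tau_{i+1}=\min\{\tau_i+a(i+1),\,T\}$. Let

$$\eta_t=\frac3{\mu(t+\beta)},\qquad \beta\ge3\max\{\kappa+1,\ \kappa(1+c)\}.\tag{4}$$

Then

$$\mathbb E f(\bar x^T)-f^*\le\frac{\beta^2(f(x^0)-f^*)}{T^2}+\frac{9L\sigma^2}{2\mu^2NT}+\frac{54L^2\sigma^2}{\mu^3RT}.\tag{5}$$

Theorem 1 of [SOP] is the same statement with $144$ in place of $54$, under the condition

$$\beta\ge\max\Big\{9\kappa,\ 12\kappa^2c\max\big\{\ln3,\ \ln\big(1+\tfrac T{4\kappa R^2}\big)\big\}+3\kappa\big(1+\tfrac cN\big)\Big\}.$$

The first entry of this maximum is at least $3(\kappa+1)$. The second is at least $12\kappa^2c+3\kappa\ge3\kappa(1+c)$. Their condition therefore implies (4), and Theorem 1 contains their theorem.

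**Corollary 1.** If also $R\ge\kappa N$, the last two terms of (5) are $\mathcal O\big(L\sigma^2/(\mu^2NT)\big)$.

Theorem 1 is proved in Appendix A.

### 3.2 One-shot averaging

Here $\mathcal I=\{T\}$. With $t_0=\lfloor2\kappa\rfloor$, the step-sizes of [SOP] are

$$\eta_t=\frac1L\quad(t<t_0),\qquad \eta_t=\frac{2t}{\mu(t+1)^2}\quad(t\ge t_0).\tag{6}$$

**Theorem 2** ([SOP, Theorem 2]). Let Assumptions 1, 3, 4 and 6 hold, and use the step-sizes (6). Then, as $T\to\infty$,

$$\mathbb E\|\bar x^T-x^*\|^2\le\frac{4\sigma^2}{3\mu^2NT}+o\Big(\frac1T\Big).$$

The proof is in Appendix B. It uses Assumption 6 only to bound the second and fourth moments of the noise.

## 4 Conclusion

For convex $f$, the descent inequality for the average iterate can be written with function values alone, and the inequality for a single worker is a special case of it. Together they give linear speed-up with $\mathcal O(\kappa N)$ rounds in the strongly convex case. The bound holds for any schedule whose intervals have length $\mathcal O(T/(\kappa N))$. Growing intervals are thus not needed for this rate, although they perform better in some of the experiments of [SOP].

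## References

- F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS*, 2011.
- K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25:463–483, 1954.
- O. Devolder, F. Glineur and Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75, 2014.
- A. Dieuleveut and K. K. Patel. Communication trade-offs for Local-SGD with large step size. *NeurIPS*, 2019.
- A. Godichon-Baggioni and S. Saadane. On the rates of convergence of parallelized averaged stochastic gradient algorithms. *Statistics*, 2020. arXiv:1710.07926.
- F. Haddadpour, M. M. Kamani, M. Mahdavi and V. R. Cadambe. Local SGD with periodic averaging: Tighter analysis and adaptive synchronization. *NeurIPS*, 2019.
- H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
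- A. Khaled, K. Mishchenko and P. Richtárik. Tighter theory for Local SGD on identical and heterogeneous data. *AISTATS*, 2020.
- H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27, 2017.
- Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov and L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
- B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30:838–855, 1992.
- T. Qin, S. R. Etesami and C. A. Uribe. Communication-efficient decentralized Local SGD over undirected networks. arXiv:2011.03255, 2020.
- T. Qin, S. R. Etesami and C. A. Uribe. The role of local steps in Local SGD. arXiv:2203.06798, 2022.
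- A. Spiridonoff, A. Olshevsky and I. Ch. Paschalidis. Local SGD with a communication overhead depending only on the number of workers. arXiv:2006.02582, 2020.
- [SOP] A. Spiridonoff, A. Olshevsky and I. Ch. Paschalidis. Communication-efficient SGD: From Local SGD to one-shot averaging. *NeurIPS*, 2021. arXiv:2106.04759.
- S. U. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019.
- S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. arXiv:1909.05350, 2019.
- B. Woodworth, K. K. Patel, S. U. Stich, Z. Dai, B. Bullins, H. B. McMahan, O. Shamir and N. Srebro. Is Local SGD better than minibatch SGD? *ICML*, 2020.
- H. Yuan and T. Ma. Federated accelerated stochastic gradient descent. *NeurIPS*, 2020.

## Appendix A: Local SGD

Theorem 1 is a special case of the following bound for arbitrary schedules.

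**Theorem 3.** Let Assumptions 1, 2 and 5 hold, and use the step-sizes (4). Suppose that $T\in\mathcal I$ and that consecutive elements of $\mathcal I\cup\{0\}$ differ by at most $H$. Then

$$\mathbb E f(\bar x^T)-f^*\le\frac{\beta^2(f(x^0)-f^*)}{T^2}+\frac{9L\sigma^2}{2\mu^2NT}+\frac{27L^2\sigma^2(H-1)}{2\mu^3T^2}.\tag{7}$$

### A.1 Fixed-length intervals

Communicating every $H=\lceil T/R\rceil$ steps, and at time $T$, takes at most $R$ rounds. Since $H-1\le T/R$, Theorem 3 gives the following.

**Corollary 2.** For this schedule and any integer $R\ge1$, the bound (5) holds with $27/2$ in place of $54$.

### A.2 Sketch of proof

We follow two numbers, the error of the average and the average of the errors:

$$\xi^t=\mathbb E f(\bar x^t)-f^*,\qquad \zeta^t=\frac1N\sum_{i=1}^N\mathbb E f(x_i^t)-f^*.$$

The next lemma gives a recursion for $\xi^t$ when $n=N$, and one for $\zeta^t$ when $n=1$. Their coefficients are nonnegative, so upper bounds propagate by induction.

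**Lemma 1.** Let Assumptions 1 and 2 hold, and let $0<\eta\le1/(L(1+c))$. Fix $y_1,\dots,y_n\in\mathbb R^d$ with mean $\bar y$, and put $g_i=\nabla f(y_i)$. Let $w_1,\dots,w_n$ be independent with mean zero and $\mathbb E\|w_i\|^2\le c\|g_i\|^2+\sigma^2$. Then $y^+=\bar y-\frac\eta n\sum_i(g_i+w_i)$ satisfies

$$\mathbb E f(y^+)-f^*\le(1-\mu\eta)\big(f(\bar y)-f^*\big)+L\eta\Big(\frac1n\sum_{i=1}^nf(y_i)-f(\bar y)\Big)+\frac{L\eta^2\sigma^2}{2n}.$$

### A.3 Proofs

*Proof of Lemma 1.* Put $g=\nabla f(\bar y)$. By independence and the convexity of $\|\cdot\|^2$,

$$\mathbb E\Big\|\frac1n\sum_i(g_i+w_i)\Big\|^2=\Big\|\frac1n\sum_ig_i\Big\|^2+\frac1{n^2}\sum_i\mathbb E\|w_i\|^2\le\frac{1+c}n\sum_i\|g_i\|^2+\frac{\sigma^2}n.$$

Since $L\eta(1+c)\le1$, the upper bound in (3) gives

$$\begin{aligned}\mathbb E f(y^+)&\le f(\bar y)-\frac\eta n\sum_i\langle g,g_i\rangle+\frac\eta{2n}\sum_i\|g_i\|^2+\frac{L\eta^2\sigma^2}{2n}\\&=f(\bar y)-\frac\eta2\|g\|^2+\frac\eta{2n}\sum_i\|g_i-g\|^2+\frac{L\eta^2\sigma^2}{2n}.\end{aligned}$$

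By (2), $\|g\|^2\ge2\mu(f(\bar y)-f^*)$. By the lower bound in (3),

$$\|g_i-g\|^2\le2L\big(f(y_i)-f(\bar y)-\langle g,y_i-\bar y\rangle\big).$$

Substitute these two bounds. The inner products sum to zero over $i$, and the lemma follows. ∎

*Proof of Theorem 3.* Put $v=9L\sigma^2/(2\mu^2)$ and write $s=t+\beta$. Then $\mu\eta_t=3/s$, $L\eta_t=3\kappa/s$ and $L\eta_t^2\sigma^2/2=v/s^2$. By (4), Lemma 1 applies at every step, conditionally on $\mathcal F^t$. Apply it to all $N$ workers, using (1), and take expectations:

$$s^2\xi^{t+1}\le s\big[(s-3-3\kappa)\,\xi^t+3\kappa\,\zeta^t\big]+\frac vN.\tag{8}$$

Now apply it to each worker alone, so that its middle term vanishes, and average over the workers:

$$s^2\zeta^{t+1}\le s(s-3)\,\zeta^t+v\qquad\text{if }t+1\notin\mathcal I.\tag{9}$$

Let $k_t\le H-1$ be the time elapsed at $t$ since the latest element of $\mathcal I\cup\{0\}$, and set

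$$B_t=\beta^2\xi^0+\frac{vt}N+3\kappa v(H-1).$$

We show by induction that, for $0\le t\le T$,

$$(t+\beta-1)^2\,\xi^t\le B_t\qquad\text{and}\qquad(t+\beta-1)^2\,\zeta^t\le B_t+vk_t.\tag{10}$$

Both hold at $t=0$, because $\zeta^0=\xi^0$. Suppose they hold at some $t<T$. We have $s-3-3\kappa\ge0$ by (4), and $3\kappa vk_t\le B_t$ by the definition of $B_t$. So (8) gives

$$s^2\xi^{t+1}\le\frac{s\big[(s-3)B_t+3\kappa vk_t\big]}{(s-1)^2}+\frac vN\le\frac{s(s-2)}{(s-1)^2}B_t+\frac vN\le B_{t+1}.$$

This is the first bound at $t+1$. If $t+1\in\mathcal I$, then $\zeta^{t+1}=\xi^{t+1}$ and the second bound follows from the first. Otherwise $k_{t+1}=k_t+1$, and (9) gives

$$s^2\zeta^{t+1}\le(s-1)^2\zeta^t+v\le B_{t+1}+vk_{t+1}.$$

This proves (10). At $t=T$ it yields $\xi^T\le B_T/T^2$, which is (7). ∎

*Proof of Theorem 1.* The schedule reaches $T$, because $aR(R+1)/2\ge T$. Since $2T/R^2\ge1$, we have $a\le4T/R^2$. Every interval therefore has length at most $H=aR\le4T/R$, and (7) gives (5). ∎

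## Appendix B: One-shot averaging

The hypotheses of Theorem 2 are in force throughout this appendix. The final averaging does not change $\bar x^T$, so we let the workers run without communication and study $\bar x^t$ as $t\to\infty$. From (6) we need only $0<\eta_t\le1/L$ and $t\eta_t\to2/\mu$.

### B.1 Preliminaries

Under Assumption 6, conditionally on $\mathcal F^t$, each coordinate $W$ of the noise has variance at most $\sigma^2/d$ and satisfies $\Pr(|W|>u)\le2e^{-du^2/(2\sigma^2)}$. Its fourth moment is thus at most $16\sigma^4/d^2$. Summing over coordinates, with Cauchy–Schwarz for the second bound, gives

$$\mathbb E[\|w_i^t\|^2\mid\mathcal F^t]\le\sigma^2,\qquad\mathbb E[\|w_i^t\|^4\mid\mathcal F^t]\le16\sigma^4.\tag{11}$$

We also use the standard inequalities

$$\|\nabla f(x)\|^2\le2L(f(x)-f^*),\qquad\frac\mu2\|x-x^*\|^2\le f(x)-f^*\le\frac L2\|x-x^*\|^2.\tag{12}$$

The first and last follow from the upper bound in (3). The middle one is quadratic growth (Karimi et al., 2016), whose proof we recall. Along the flow $\dot z=-\nabla f(z)$ from $x$, condition (2) makes $f(z)-f^*$ decay exponentially. It also gives $-\frac{d}{dt}\sqrt{f(z)-f^*}\ge\sqrt{\mu/2}\,\|\dot z\|$ while $z\ne x^*$. The path therefore has length at most $\sqrt{2(f(x)-f^*)/\mu}$ and converges to $x^*$.

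**Lemma 2** (Chung, 1954). Let real numbers $u_t\ge0$ satisfy $u_{t+1}\le(1-p_t/t)u_t+b_t/t^2$, where $p_t\to p>1$ and $b_t\to b\ge0$. Then $\limsup_t tu_t\le b/(p-1)$.

*Proof.* Put $z_t=tu_t$ and multiply the hypothesis by $t+1$. For large $t$ this gives $z_{t+1}\le(1-\alpha_t)z_t+\alpha_tm_t$, where $t\alpha_t\to p-1$ and $m_t\to b/(p-1)$. For any $K>b/(p-1)$, we eventually have $(z_{t+1}-K)_+\le(1-\alpha_t)(z_t-K)_+$. Since $\sum_t\alpha_t=\infty$, it follows that $(z_t-K)_+\to0$. ∎

**Lemma 3.** For every worker, $\mathbb E\|x_i^t-x^*\|^4=\mathcal O(t^{-2})$. Consequently $\mathbb E\|x_i^t-x^*\|^2=\mathcal O(t^{-1})$.

*Proof.* Put $\Delta_t=f(x_i^t)-f^*$ and $q_t=\|\Delta_t\|_{L^2}$. Abbreviate $\eta=\eta_t$, $g=\nabla f(x_i^t)$ and $w=w_i^t$. The upper bound in (3), together with (2) and $L\eta\le1$, gives

$$0\le\Delta_{t+1}\le(1-\mu\eta)\Delta_t-\eta(1-L\eta)\langle g,w\rangle+\frac{L\eta^2}2\|w\|^2.$$

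Suppose $q_t<\infty$, as is true at $t=0$. By (11) and (12), $\mathbb E\langle g,w\rangle^2\le2L\sigma^2q_t$. The first two terms on the right are orthogonal in $L^2$, and $(1-L\eta)^2\le1-\mu\eta$. Their sum thus has squared $L^2$ norm at most

$$(1-\mu\eta)^2q_t^2+2(1-\mu\eta)L\sigma^2\eta^2q_t\le\big((1-\mu\eta)q_t+L\sigma^2\eta^2\big)^2.$$

By (11), the third term has $L^2$ norm at most $2L\sigma^2\eta^2$. Hence

$$q_{t+1}\le(1-\mu\eta_t)q_t+3L\sigma^2\eta_t^2.$$

So every $q_t$ is finite, and Lemma 2 with $p=2$ gives $q_t=\mathcal O(1/t)$. The claim follows from quadratic growth. ∎

### B.2 One-step progress

**Lemma 4.** The error $\psi^t=\mathbb E\|\bar x^t-x^*\|^2$ satisfies

$$\psi^{t+1}\le(1-\mu\eta_t)^2\psi^t+\frac{\eta_t^2\sigma^2}N+o(t^{-2}).$$

*Proof.* Let $A=\nabla^2f(x^*)$ and $e(x)=\nabla f(x)-A(x-x^*)$. Taylor's formula and (12) give $\mu I\preceq A\preceq LI$. Therefore $\|I-\eta_tA\|\le1-\mu\eta_t$ and $\|e(x)\|\le2L\|x-x^*\|$.

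Given $\epsilon>0$, Assumption 4 provides $\delta>0$ such that $\|e(x)\|\le\epsilon\|x-x^*\|$ whenever $\|x-x^*\|\le\delta$. Then, for every $x$,

$$\|e(x)\|\le\epsilon\|x-x^*\|+\frac{2L}\delta\|x-x^*\|^2.$$

By Lemma 3, $\limsup_t\sqrt t\,\|e(x_i^t)\|_{L^2}\le C\epsilon$, with $C$ independent of $\epsilon$. So the mean $\bar e^t=\frac1N\sum_ie(x_i^t)$ satisfies $\|\bar e^t\|_{L^2}=o(t^{-1/2})$.

By (1),

$$\bar x^{t+1}-x^*=(I-\eta_tA)(\bar x^t-x^*)-\eta_t\bar e^t-\frac{\eta_t}N\sum_iw_i^t.$$

The noises are orthogonal in $L^2$ to each other and to the first two terms. Hence

$$\psi^{t+1}\le\Big((1-\mu\eta_t)\sqrt{\psi^t}+\eta_t\|\bar e^t\|_{L^2}\Big)^2+\frac{\eta_t^2\sigma^2}N.$$

Here $\eta_t\|\bar e^t\|_{L^2}=o(t^{-3/2})$, and $\sqrt{\psi^t}=\mathcal O(t^{-1/2})$ by Lemma 3. Expanding the square proves the lemma. ∎

*Proof of Theorem 2.* Since $t\eta_t\to2/\mu$, the recursion in Lemma 4 satisfies the hypothesis of Lemma 2 with $p=4$ and $b=4\sigma^2/(\mu^2N)$. Therefore $\limsup_TT\psi^T\le4\sigma^2/(3\mu^2N)$. ∎
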